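# Sharp exponents for V-proximal trustworthiness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounkhel's recent study of the local V-Moreau envelope is set in $p$-uniformly smooth and $q$-uniformly convex Banach spaces. Some of its results also assume that the space is V-proximal trustworthy, that is, that the V-proximal subdifferential satisfies the fuzzy sum rule. We determine when this assumption is automatic. For $1<p\le2\le q<\infty$, all $p$-uniformly smooth and $q$-uniformly convex real Banach spaces are V-proximal trustworthy if and only if $q\le p^2$ and $q<4$. For spaces isomorphic to a Hilbert space, the condition becomes $q\le2p$ and $q<4$. We also prove that every smooth, strictly convex normed plane is V-proximal trustworthy. In contrast, for each integer $k\ge2$ and each $q>2k$, the rule fails for some $q$-uniformly convex norm on $\mathbb R^3$ that is of class $C^k$ away from the origin.

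**Keywords:** V-proximal subdifferential; fuzzy sum rule; generalized $(f,\lambda)$-projection; uniform convexity; uniform smoothness

**Mathematics Subject Classification:** 49J52, 49J53, 46B20

## 1. Introduction

Let $X$ be a smooth real Banach space with normalized duality mapping $J$, and put
$$V(x^*,y):=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2 .$$
The V-proximal subdifferential $\partial^\pi f(x)$ of a lower semicontinuous (l.s.c.) function $f:X\to\mathbb R\cup\{+\infty\}$ at $x\in\operatorname{dom}f$, introduced in [7], consists of the $x^*\in X^*$ such that, for some $\sigma>0$,
$$\langle x^*,y-x\rangle\le f(y)-f(x)+\sigma V(Jx,y)\quad\text{for all $y$ near $x$.}\tag{1.1}$$
Such subgradients arise at the minimizers defining the local V-Moreau envelope [6, Proposition 2.3]. In $\mathbb R^n$, they are relatively proximal subgradients in the sense of [16].

Write $U_f(x,\epsilon):=\{y\in x+\epsilon\mathbb B:|f(y)-f(x)|<\epsilon\}$. Following [9], the space $X$ is *V-proximal trustworthy* if
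$$\partial^\pi(f_1+f_2)(u)\subset\bigcup\{\partial^\pi f_1(u_1)+\partial^\pi f_2(u_2):u_i\in U_{f_i}(u,\epsilon)\}+\epsilon\mathbb B_*\tag{1.2}$$
whenever $\epsilon>0$, $f_1$ is l.s.c., and $f_2$ is Lipschitz around $u$.

This rule was studied in [5] under additional assumptions on the norm. It was established in [9] for the Lebesgue, Sobolev, and Schatten spaces with exponent in $(1,\infty)$. In the characterization of V-primal lower nice functions in [8], recalled in [6, Proposition 3.2], it is assumed in addition to $p$-uniform smoothness and $q$-uniform convexity.

It is natural to ask whether these two geometric assumptions already imply (1.2). The Fréchet subdifferential satisfies the corresponding rule in every reflexive space [12]. Moreover, limits of metric proximal normals generate the Clarke normal cone in all the spaces considered here [4]. To our knowledge, no uniformly convex and uniformly smooth space failing (1.2) was known.

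In this paper, we show that the answer depends on the exponents, and we find their exact range. Let $1<p\le s\le2\le q<\infty$. Theorem 3.1 states that a $p$-uniformly smooth and $q$-uniformly convex space with an equivalent $s$-uniformly smooth norm is V-proximal trustworthy provided that
$$q\le ps\quad\text{and}\quad q<4.\tag{1.3}$$
Theorem 3.2 gives a counterexample isomorphic to $\ell^s$ whenever (1.3) fails. Thus the borderline $q=ps$ is on the positive side, except when $p=s=2$. The cases $s=p$ and $s=2$ give our main result, Corollary 3.1. Proposition 3.1 and Theorem 3.3 show that, for smooth and strictly convex norms, three is the smallest dimension in which (1.2) can fail.

The positive result is proved by iterating randomized generalized projections and applying the mean ergodic theorem to the resulting chain. Its initial reduction follows Borwein and Preiss [3], and its use of the minimax theorem is in the spirit of Clarke and Ledyaev [10]. The infinite-dimensional counterexamples use Whitney's idea of a nonconstant function on a connected set of critical points [18], together with a helix of Assouad type [1]. Table 1 lists our notation.

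**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbb B$, $\mathbb B_*$ | Closed unit balls of $X$ and $X^*$ |
| $p'$ | Conjugate exponent of $p$ |
| $\psi_S$ | Indicator function of $S$ |
| $\partial^Ff$ | Fréchet subdifferential |
| $\partial^{L\pi}f(x)$ | Weak limits of $x_n^*\in\partial^\pi f(x_n)$, where $x_n\to x$ and $f(x_n)\to f(x)$ |
| $\pi^{f,\lambda}_{x_0,r}(x^*)$ | Minimizers of $f+\frac1{2\lambda}V(x^*,\cdot)$ over $x_0+r\mathbb B$ |
| $\Delta_uH(x)$ | $\frac12[H(x+u)+H(x-u)]-H(x)$ |

## 2. Preliminaries

Throughout, $1<p\le s\le2\le q<\infty$. The letters $c,C$ denote positive constants that may change from line to line. A space is $p$-uniformly smooth if its modulus of smoothness is $O(t^p)$, and $q$-uniformly convex if its modulus of convexity is at least $c\epsilon^q$. These properties persist when $p$ is decreased or $q$ is increased.

If $X$ has both properties, then on bounded sets
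$$\|y-x\|^q\le CV(Jx,y),\qquad\|Jy-Jx\|^{p'}\le CV(Jx,y).\tag{2.1}$$
The first inequality is [6, (2.9)], and the second is the same inequality in $X^*$. A direct computation gives
$$V(Jx,z)=V(Jx,y)+V(Jy,z)+2\langle Jy-Jx,z-y\rangle.\tag{2.2}$$

If $|\cdot|$ is an $s$-uniformly smooth norm, then by [19]
$$|x+u|^s\le|x|^s+\langle(|\cdot|^s)'(x),u\rangle+C|u|^s.\tag{2.3}$$
Consequently, for any equivalent norm and every finite martingale $(Q_k)$,
$$\mathbb E\|Q_n-Q_0\|^s\le C\sum_{k<n}\mathbb E\|Q_{k+1}-Q_k\|^s.\tag{2.4}$$
If $|\cdot|$ is $p$-uniformly smooth and $q$-uniformly convex, then (see [14, Lemma 2])
$$c|u|^q\le\Delta_u|\cdot|^q(x)\le C(|x|+|u|)^{q-p}|u|^p.\tag{2.5}$$

We also use Stegall's principle [17]. If $g$ is proper, l.s.c., and bounded below on a closed ball of a reflexive space, then $g+z^*$ attains its minimum on that ball for a dense set of $z^*\in X^*$.

We begin with a reformulation of trustworthiness.

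**Proposition 2.1.** *Let $X$ be reflexive, with a norm that is Fréchet differentiable away from $0$. Then $X$ is V-proximal trustworthy if and only if the following holds.*

**(P)** *For every l.s.c. $f$, every $x^*\in\partial^Ff(x)$, and every $\epsilon>0$, there are $y\in U_f(x,\epsilon)$ and $y^*\in\partial^\pi f(y)$ with $\|y^*-x^*\|\le\epsilon$.*

*Proof.* Since $V(Jx,y)=o(\|y-x\|)$, we have $\partial^\pi f\subset\partial^Ff$. By [12], the rule (1.2) holds for $\partial^F$. Applying it, and then applying (P) to each summand, gives (1.2) for $\partial^\pi$.

Conversely, let $x^*\in\partial^Ff(x)$ and $f_2:=\epsilon\|\cdot-x\|$. Then $f+f_2-x^*$ has a local minimum at $x$, so $x^*\in\partial^\pi(f+f_2)(x)$. All subgradients of $f_2$ lie in $\epsilon\mathbb B_*$. Hence (1.2) gives (P) with $2\epsilon$ in place of $\epsilon$. □

The next two lemmas will be used to construct norms.

**Lemma 2.1.** *Let $H$ be an even, convex, coercive function on a Banach space $(E,|\cdot|)$, bounded on bounded sets, and let $a>H(0)$. Assume that, uniformly for $x$ in bounded sets and for small $u$,*
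$$c|u|^q\le\Delta_uH(x)\le C|u|^p.$$
*Then the gauge $\|\cdot\|$ of $\{H\le a\}$ is an equivalent norm that is $p$-uniformly smooth and $q$-uniformly convex.*

*Proof.* The function $H$ is Lipschitz on bounded sets, and the gauge is an equivalent norm. Put $m:=a-H(0)$. For $\|e\|=1$,
$$a-H(te)\le C(1-t)\quad(0\le t\le1),\qquad H(te)-a\ge m(t-1)\quad(t\ge1).\tag{2.6}$$
Since $\Delta_{tu}H(x)$ is nondecreasing in $t\ge0$, the assumed lower bound extends to bounded $u$. For unit vectors $x,y$, we obtain $H(\frac{x+y}2)\le a-c\|x-y\|^q$. By (2.6), $1-\|\frac{x+y}2\|\ge c\|x-y\|^q$.

Now let $\|e\|=1$ and let $\xi$ be a subgradient of $H$ at $e$. Then $\langle\xi,e\rangle\ge m$, so $j:=\xi/\langle\xi,e\rangle$ is bounded uniformly in $e$. For small $u\in\ker j$, we have $H(e-u)\ge a$, and hence $H(e+u)\le a+C\|u\|^p$. By (2.6), $\|e+u\|\le1+C\|u\|^p$.

For a general small $u$, write $e+u=(1+\langle j,u\rangle)(e+u')$ with $u'\in\ker j$ and $\|u'\|\le C\|u\|$. This gives $\|e+u\|\le1+\langle j,u\rangle+C\|u\|^p$. Averaging over $\pm u$ completes the proof. □

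Azagra and Mudarra [2] construct smooth convex bodies with prescribed tangent hyperplanes. Fang, Hu, Bao, and Liu [14] construct norms with both power types, without prescribed data. We need both features at once.

**Lemma 2.2.** *Let $(E,|\cdot|)$ be $p$-uniformly smooth and $q$-uniformly convex. Let $(x_v,x_v^*)$ be a nonempty bounded family in $E\times E^*$ such that $\langle x_v^*,x_v\rangle=1$, $\langle x_v^*,x_w\rangle\ge0$, and*
$$1-\langle x_v^*,x_w\rangle\ge c\big(|x_v-x_w|^q+|x_v^*-x_w^*|^{p'}\big)\quad\text{for all }v,w.\tag{2.7}$$
*Then $E$ has an equivalent $p$-uniformly smooth and $q$-uniformly convex norm for which $\|x_v\|=1$ and $Jx_v=x_v^*$ for all $v$.*

*Proof.* Adjoin the pairs $(-x_v,-x_v^*)$. Inequality (2.7) persists with a smaller constant. Define the even functions
$$\phi(x):=1+\sup_v\{\langle x_v^*,x\rangle+c_1|x-x_v|^q\},$$
$$\Psi(x):=1+\inf_w\{\langle x_w^*,x\rangle+C_1|x-x_w|^p+C_1|x-x_w|^q\}.$$
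With $d:=1-\langle x_v^*,x_w\rangle$, inequality (2.7) and Young's inequality give
$$\langle x_w^*-x_v^*,x\rangle=d+\langle x_w^*-x_v^*,x-x_w\rangle\ge\tfrac d2-C|x-x_w|^p.$$
Also, $|x-x_v|^q\le C(|x-x_w|^q+d)$. Hence $\phi\le\Psi$ if $c_1$ is small and $C_1$ is large. It follows that $\phi(x_v)=\Psi(x_v)=2$.

Averaging over the pairs $\pm(x_v,x_v^*)$ gives $\phi(x)\ge1+c_1|x|^q$. By (2.3) and (2.5), there are $b,C_2>0$ such that
$$\Delta_u\phi\ge2b|u|^q\quad(u\in E),\qquad\Delta_u\Psi\le C_2|u|^p\,\Psi\quad(|u|\le1).$$

Let $\mathcal K$ be the set of convex functions $g:E\to\mathbb R$ with $g\le\Psi$ and $\Delta_ug\ge b|u|^q$ for all $u$. Its supremum $H$ belongs to $\mathcal K$, is even, and satisfies $\phi\le H\le\Psi$.

Fix $|u|\le1$ with $\eta:=C_2|u|^p\le\frac12$, and put $G:=\frac12[H(\cdot+u)+H(\cdot-u)]$. Then $G\le(1+\eta)\Psi$. The function $(1-2\eta)G+\eta\phi$ has convexity constant at least $(1-2\eta)b+2\eta b=b$, and it is at most $(1-2\eta^2)\Psi$. Thus it belongs to $\mathcal K$. Consequently $(1-2\eta)G\le H$, and
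$$\Delta_uH=G-H\le2\eta G\le3C_2|u|^p\,\Psi.$$

Since $H$ is even and strictly convex, $H(0)<H(x_v)=2$. Lemma 2.1 with $a=2$ provides the norm, and $\|x_v\|=1$. Finally, $H\ge1+x_v^*$ shows that $x_v^*\le1$ on the unit ball. Hence $Jx_v=x_v^*$. □

## 3. Main results

We first prove that (1.3) is sufficient. The following lemma is the key estimate. Its first step alone would give $O(N\theta_N)$ in the conclusion, and the improvement to $o(N\theta_N)$ uses $p<2$.

**Lemma 3.1.** *Let $p<2$. Assume that $X$ is $p$-uniformly smooth and $ps$-uniformly convex, and has an equivalent $s$-uniformly smooth norm. Fix $M>0$. For each $N\ge1$, let $Y_0,\dots,Y_N$ be random vectors in $M\mathbb B$, defined on a finite probability space $\Omega_N$, and put $a_k:=\mathbb E(Y_{k+1}-Y_k\mid Y_0,\dots,Y_k)$. Suppose that*
$$\|a_k\|\le\theta_N,\qquad\mathbb EV(JY_k,Y_{k+1})\le M\theta_N^p\qquad(k<N),$$
*where $\theta_N>0$ and $N\theta_N\to0$. Then $\mathbb E\|Y_N-Y_0\|^s=o(N\theta_N)$.*

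*Proof.* Write $\theta=\theta_N$ and set $Y_k:=Y_N$ for $k>N$. Constants below do not depend on $N,k,n,i$.

**Step 1.** Iterating (2.2) and conditioning gives
$$\mathbb EV(JY_k,Y_{k+n})\le Mn\theta^p+2\sum_{i<n}\mathbb E\langle JY_{k+i}-JY_k,a_{k+i}\rangle.\tag{3.1}$$
Let $m:=\max_{i\le n}\mathbb EV(JY_k,Y_{k+i})$. By (3.1) and (2.1), $m\le Mn\theta^p+Cn\theta m^{1/p'}$. Young's inequality gives $m\le C(n\theta)^p$. Using (2.1) again, we obtain
$$\big(\mathbb E\|JY_{k+n}-JY_k\|^{p'}\big)^{1/p'}\le C(n\theta)^{p-1},\tag{3.2}$$
$$\mathbb E\|Y_{k+n}-Y_k\|^s\le C\big(\mathbb EV(JY_k,Y_{k+n})\big)^{1/p}\le Cn\theta.\tag{3.3}$$

**Step 2.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real array $(u_k^N)$, put
$$\operatorname{Av}u_k:=\lim_{\mathcal U}\frac1N\sum_{k<N}u_k^N.$$
This mean is invariant under the shift $k\mapsto k+1$.

Consider arrays $w=(w_k^N)_{N\ge1,k\ge0}$ with $w_k^N\in L^p(\Omega_N;X)$ and $\sup_{N,k}\mathbb E\|w_k^N\|^p<\infty$. Let $Z$ be their Hausdorff completion for the seminorm $(\operatorname{Av}\mathbb E\|w_k\|^p)^{1/p}$. It embeds isometrically in an ultraproduct of subspaces of $L^p([0,1];X)$. The latter space is uniformly convex [11], so $Z$ is uniformly convex and therefore reflexive.

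The shift $(Tw)_k:=w_{k+1}$ is a linear isometry of $Z$. By the mean ergodic theorem [15, Section 2.1], $\ker(I-T)+(I-T)Z$ is dense in $Z$.

For $i\ge1$, define
$$L_i(w):=\operatorname{Av}\big[\theta^{1-p}\,\mathbb E\langle JY_{k+i}-JY_k,w_{k+i}\rangle\big].$$
By (3.2), $L_i\in Z^*$ and $\|L_i\|\le Ci^{p-1}$. Telescoping and shift invariance give
$$L_i=L_1\circ(I+T+\dots+T^{i-1}).$$
If $Tw=w$, then $iL_1(w)=L_i(w)=O(i^{p-1})$. As $p<2$, this forces $L_i(w)=0$. If $w=(I-T)w'$, then $L_i(w)=L_1(w'-T^iw')$ is bounded in $i$. By density, $L_i(w)=o(i^{p-1})$ for every $w\in Z$.

Taking $w_k=a_k/\theta$ in (3.1), we get $\operatorname{Av}[\theta^{-p}\mathbb EV(JY_k,Y_{k+n})]=o(n^p)$. By (3.3) and Jensen's inequality,
$$\operatorname{Av}\big[\theta^{-1}\mathbb E\|Y_{k+n}-Y_k\|^s\big]=o(n)\quad\text{as }n\to\infty.\tag{3.4}$$

**Step 3.** The process $Q_k:=Y_k-\sum_{j<k}a_j$ is a martingale, constant from time $N$ on. Fix $n$. Apply (2.4) at the times $0,l,l+n,l+2n,\dots$, and average over $l\in\{0,\dots,n-1\}$. Using $\|a_j\|\le\theta$, and (3.3) for the first increment, we obtain for large $N$
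$$\mathbb E\|Y_N-Y_0\|^s\le C(N\theta)^s+Cn\theta+\frac Cn\sum_{k<N}\Big(\mathbb E\|Y_{k+n}-Y_k\|^s+(n\theta)^s\Big).$$
Divide by $N\theta$, take the limit along $\mathcal U$, and then let $n\to\infty$. By (3.4), $\lim_{\mathcal U}\mathbb E\|Y_N-Y_0\|^s/(N\theta)=0$. Since $\mathcal U$ was arbitrary, the lemma follows. □

Next we show that the absence of small V-proximal subgradients produces such a chain.

**Lemma 3.2.** *Let $X$ be as in Lemma 3.1. Let $f$ be l.s.c. and finite at $x_0$, and assume that, for some $K>0$,*
$$f(y)\ge f(x_0)-K\|y-x_0\|^s\quad\text{for $y$ near $x_0$.}\tag{3.5}$$
*Then, for every $\epsilon>0$, there are $y\in U_f(x_0,\epsilon)$ and $y^*\in\partial^\pi f(y)$ with $\|y^*\|\le\epsilon$.*

*Proof.* Suppose not. After multiplying $f$ by a positive constant, we may choose $r>0$ such that (3.5) holds on $B:=x_0+r\mathbb B$ and
$$\|y^*\|>2\quad\text{whenever }y\in B,\ f(y)\le f(x_0)+r,\ y^*\in\partial^\pi f(y).\tag{3.6}$$

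**Step 1.** Let $\|x-x_0\|\le r/2$ and $f(x)\le f(x_0)+r/2$, and let $\lambda>0$ be small. Constants below do not depend on $x$ or $\lambda$. By Stegall's principle, $\pi^{f,\lambda}_{x_0,r}(Jx-\lambda z^*)$ is nonempty for a dense set of $z^*\in\mathbb B_*$. Each of its points $y$ satisfies
$$f(y)-f(x)+\langle z^*,y-x\rangle+\frac1{2\lambda}V(Jx,y)\le0.\tag{3.7}$$
Since $f$ is bounded below on $B$, we get $V(Jx,y)\le C\lambda$. Therefore
$$\|y-x\|\le\omega,\qquad f(y)\le f(x)+\omega,\qquad\text{where }\omega:=C\lambda^{1/(ps)}.\tag{3.8}$$

If $\omega<r/2$, then $y$ is interior to $B$, and (2.2) gives $\lambda^{-1}(Jx-Jy)-z^*\in\partial^\pi f(y)$. By (3.6), $\|Jx-Jy\|>\lambda$. By (2.1), there is $c_0>0$ such that
$$\frac1{4\lambda}V(Jx,y)\ge2\theta,\qquad\text{where }\theta:=c_0\lambda^{p'-1}.$$
Let $P$ be the set of all points $y$ obtained in this way. It is bounded, so (3.7) and density yield
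$$\inf_{y\in P}\Big[f(y)-f(x)+\frac1{4\lambda}V(Jx,y)+\langle z^*,y-x\rangle\Big]\le-2\theta\quad\text{for all }z^*\in\mathbb B_*.$$

Integrate the bracket against finitely supported probability measures on $P$. The result is affine in the measure, and affine and weakly continuous in $z^*$ on the weakly compact set $\mathbb B_*$. The minimax theorem [13] therefore gives a finitely valued random vector $Y\in P$ such that
$$D:=f(x)-\mathbb Ef(Y)\ge\theta+\|\mathbb EY-x\|+\frac1{4\lambda}\mathbb EV(Jx,Y).$$
Independently of $Y$, replace it by $x$ with probability $1-\theta/D$. The values of the new vector still satisfy (3.8), and
$$\mathbb Ef(Y)=f(x)-\theta,\qquad\|\mathbb EY-x\|\le\theta,\qquad\mathbb EV(Jx,Y)\le4\lambda\theta=C\theta^p.\tag{3.9}$$

**Step 2.** Given $N$, choose $\lambda$ so small that $N\omega<r/2$ and $N\theta\le1/N$. By (3.8), Step 1 can be iterated $N$ times from $Y_0=x_0$. By (3.9), the resulting Markov chains satisfy the assumptions of Lemma 3.1, and $\mathbb Ef(Y_N)=f(x_0)-N\theta$. Now (3.5) gives $K\,\mathbb E\|Y_N-x_0\|^s\ge N\theta$, contradicting Lemma 3.1. □

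**Theorem 3.1.** *Assume that $X$ is $p$-uniformly smooth and $q$-uniformly convex, and has an equivalent $s$-uniformly smooth norm $|\cdot|$. If $q\le ps$ and $q<4$, then $X$ is V-proximal trustworthy.*

*Proof.* If $p=2$, then $s=2$, and we may replace $p$ by $\max\{q/2,3/2\}<2$. Thus $X$ is as in Lemma 3.1. We verify (P). After subtracting a linear functional, we may assume that $0\in\partial^Ff(x)$.

Fix $\epsilon>0$. For all small $\delta>0$, we have $f(y)\ge f(x)-\epsilon|y-x|$ on the ball $|y-x|\le\delta$. By Stegall's principle, there is $z^*$ with $|z^*|\le\epsilon$ such that $f+g$ attains its minimum on this ball at some $x_0$, where
$$g(y):=3\epsilon\delta^{1-s}|y-x|^s+\langle z^*,y-x\rangle.$$
On the boundary, $f+g\ge f(x)+\epsilon\delta$, so $x_0$ is an interior point. Moreover, $|f(x_0)-f(x)|\le\epsilon\delta$ and $|g'(x_0)|\le7\epsilon$.

By (2.3), the function $f+\langle g'(x_0),\cdot\rangle$ satisfies (3.5). Lemma 3.2 gives V-proximal subgradients of $f$ arbitrarily close to $-g'(x_0)$, at points arbitrarily close to $x_0$ in position and in value. Since $\epsilon$ and $\delta$ can be taken arbitrarily small, (P) holds. □

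We now show that (1.3) cannot be weakened. The counterexample is a tree lying on the unit sphere, along which time moves forward at a negligible cost in $V$.

**Theorem 3.2.** *Assume that $q>ps$ or $q\ge4$. Then $\ell^s$ has an equivalent $p$-uniformly smooth and $q$-uniformly convex norm, a closed set $S$, and a point $\bar x\in S$ such that*
$$\partial^F\psi_S(\bar x)\not\subset\overline{\operatorname{co}}\,\partial^{L\pi}\psi_S(\bar x).$$
*In particular, $\ell^s$ with this norm is not V-proximal trustworthy.*

*Proof.* Put $\gamma:=\min\{q/s,2\}$. Then either $p<\gamma<2$ or $\gamma=2$.

**Step 1: a helix.** Let $\Lambda:=\{0,1,2,\dots\}$ if $\gamma<2$, and $\Lambda:=\{0\}$ if $\gamma=2$. For $t\in[0,1]$, set
$$W(t):=\big(2^{-j\gamma/p}(\cos2^jt,\sin2^jt)\big)_{j\in\Lambda},\qquad W^*(t):=\big(2^{-j\gamma/p'}(\cos2^jt,\sin2^jt)\big)_{j\in\Lambda}.$$
The curve $W$ is of class $C^1$ in $\ell^1$, and hence in $\ell^s$. With $b_0:=\sum_{j\in\Lambda}2^{-j\gamma}$, we have
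$$\langle W^*(t),W(t')\rangle=b_0-\beta(t-t'),\qquad\beta(\tau):=\sum_{j\in\Lambda}2^{-j\gamma}(1-\cos2^j\tau).$$
For $|\tau|\le1$ and $t,t'\in[0,1]$,
$$c|\tau|^\gamma\le\beta(\tau)\le C|\tau|^\gamma,\qquad|W^*(t)-W^*(t')|_{\ell^1}\le C|t-t'|^{\gamma/p'}.\tag{3.10}$$
This is immediate if $\gamma=2$. If $\gamma<2$, it follows by splitting the sums where $2^j|\tau|$, respectively $2^j|t-t'|$, passes $1$, since $\gamma/p'<1$.

**Step 2: a tree.** Let $\mathcal T$ be the countable set of finite, possibly empty, sequences
$$v=((\tau_1,n_1),\dots,(\tau_k,n_k)),\qquad\tau_i\in\mathbb Q_{>0},\quad n_i\in\mathbb N,\quad t_v:=\textstyle\sum_i\tau_i\le1.$$
Write $u\preceq v$ if $u$ is a nonempty initial segment of $v$. For nonempty $u$, let $\tau_u$ be its last length and let $I_u:=[t_u-\tau_u,t_u]$. The intervals $I_u$, $u\preceq v$, partition $[0,t_v]$. Define $z_v\in\ell^s(\mathcal T)$ and $z_v^*\in\ell^{s'}(\mathcal T)$ by
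$$z_v:=\sum_{u\preceq v}\tau_u^{1/s}e_u,\qquad z_v^*:=\sum_{u\preceq v}\tau_u^{1/s'}\Big(\frac1{\tau_u}\int_{I_u}\gamma(t_v-r)^{\gamma-1}\,dr\Big)e_u^*.$$

Given $v,w$, let $m$ be the total length of their longest common initial segment, and put $d:=t_v+t_w-2m$. Then $|t_v-t_w|\le d\le2$, and
$$|z_v-z_w|^s=d,\qquad\langle z_v^*,z_w\rangle=t_v^\gamma-(t_v-m)^\gamma,\qquad|z_v^*-z_w^*|\le Cd^{\gamma-1}\le Cd^{\gamma/p'}.\tag{3.11}$$
For the last estimate, note that $0<\gamma-1\le1$. Hence the $u$-coordinate of $z_v^*-z_w^*$ is at most $\gamma d^{\gamma-1}\tau_u^{1/s'}$ in absolute value, whether or not $u$ is common to $v$ and $w$. The relevant lengths $\tau_u$ add up to at most $2$. Finally, $\gamma\ge p$ gives $\gamma-1\ge\gamma/p'$.

**Step 3: the norm.** Let $E$ be the $\ell^s$-sum of $\mathbb R$, $\ell^s(\Lambda\times\{1,2\})$, and $\ell^s(\mathcal T)$. It is isometric to $\ell^s$, so it is $p$-uniformly smooth and $q$-uniformly convex. For small $\kappa>0$, put
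$$x_v:=(1,W(t_v),z_v),\qquad x_v^*:=\big(1-\kappa(b_0+t_v^\gamma),\ \kappa W^*(t_v),\ \kappa z_v^*\big).$$
Then
$$1-\langle x_v^*,x_w\rangle=\kappa\big[\beta(t_v-t_w)+(t_v-m)^\gamma\big].\tag{3.12}$$
This quantity vanishes for $v=w$ and is at most $1$. It is at least $cd^\gamma$, because $d=2(t_v-m)+(t_w-t_v)$. On the other hand, (3.10) and (3.11) give
$$|x_v-x_w|^q\le Cd^{q/s}\le Cd^\gamma,\qquad|x_v^*-x_w^*|^{p'}\le Cd^\gamma.$$
We equip $E$ with the norm provided by Lemma 2.2.

**Step 4: the normals.** Let $S$ be the closure of $\{x_v:v\in\mathcal T\}$, and let $\bar x:=x_\emptyset$. By (3.11), $x_v\mapsto t_v$ extends to a function $t(\cdot)$ on $S$ with $|t(x)-t(y)|\le|x-y|^s$.

Let $e^*$ be the coordinate functional corresponding to the sine term with $j=0$. Then $\langle e^*,x\rangle=\sin t(x)$ on $S$. Since $s>1$, we get $e^*\in\partial^F\psi_S(\bar x)$.

Now let $x\in S$ with $t:=t(x)<1$, and let $z^*\in\partial^\pi\psi_S(x)$, with constant $\sigma$ in (1.1). Choose $v_n$ with $x_{v_n}\to x$. Fix a small rational $\tau>0$, and let $w_n$ be $v_n$ followed by $(\tau,n)$. For large $n$, we have $w_n\in\mathcal T$ and $|x_{w_n}-x|\le C\tau^{1/s}$. The nodes $w_n$ are distinct, so $e_{w_n}\rightharpoonup0$. Therefore
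$$x_{w_n}-x\rightharpoonup(0,W(t+\tau)-W(t),0).$$
By (3.12) and the continuity of $J$, we also have $V(Jx,x_{w_n})\to2\kappa\beta(\tau)$. Thus (1.1) yields
$$\langle z^*,(0,W(t+\tau)-W(t),0)\rangle\le C\sigma\tau^\gamma.$$
Dividing by $\tau$ and letting $\tau\to0$, we obtain $\langle z^*,\nu(t)\rangle\le0$, where $\nu(t):=(0,W'(t),0)$.

Since $\nu$ is norm continuous, every $z^*\in\overline{\operatorname{co}}\,\partial^{L\pi}\psi_S(\bar x)$ satisfies $\langle z^*,\nu(0)\rangle\le0$. However, $\langle e^*,\nu(0)\rangle=1$. This proves the first assertion and shows that (P) fails. □

Taking $s=p$ and $s=2$ in Theorems 3.1 and 3.2, we obtain the main result.

**Corollary 3.1.** *Let $1<p\le2\le q<\infty$.*

1. *All $p$-uniformly smooth and $q$-uniformly convex Banach spaces are V-proximal trustworthy if and only if $q\le p^2$ and $q<4$.*
2. *All such spaces that are isomorphic to a Hilbert space are V-proximal trustworthy if and only if $q\le2p$ and $q<4$.*

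**Remark 3.1.** If $p<\sqrt2$, even $2$-uniform convexity is not sufficient. Also, V-proximal trustworthiness is not an isomorphic invariant: it fails for a $2$-uniformly smooth and $4$-uniformly convex renorming of $\ell^2$.

We close this section by finding the smallest dimension in which the rule can fail.

**Proposition 3.1.** *Every smooth and strictly convex normed plane is V-proximal trustworthy.*

*Proof.* Let $0\in\partial^Ff(x)$. On a small closed ball around $x$, we construct a function $G$ with $G(x)=0$ and $G(y)\ge c\|y-x\|$. We also construct $C^1$ functions $G_n\to G$ uniformly, with $\|G_n'\|\le C$ and
$$G_n(z)\le G_n(y)+\langle G_n'(y),z-y\rangle+C_nV(Jy,z).\tag{3.13}$$
This suffices for (P). Indeed, $f+\epsilon G$ has a strict minimum at $x$ on a smaller closed ball. The minimizers $y_n$ of $f+\epsilon G_n$ on that ball satisfy $y_n\to x$ and $f(y_n)\to f(x)$. By (3.13), $-\epsilon G_n'(y_n)\in\partial^\pi f(y_n)$ for large $n$.

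If $x=0$, take $G(y)=\|y\|$ and $G_n(y)=(\|y\|^2+1/n)^{1/2}$. Then (3.13) follows from the concavity of the square root.

Otherwise, choose linear coordinates with $x=(1,0)$. The function $h(m):=\|(1,m)\|$ is $C^1$ and strictly convex. Put
$$g_n(m):=\int_0^m\tanh\big(n(h'(r)-h'(0))\big)\,dr.$$
Then $|g_n'|\le1$, $g_n(m)\to|m|$ locally uniformly, and $nh-g_n$ is convex. Define
$$G(y):=\big|\|y\|^2-\|x\|^2\big|+|y_2|,\qquad G_n(y):=\sqrt{(\|y\|^2-\|x\|^2)^2+1/n}+y_1g_n(y_2/y_1).$$
The lower bound for $G$ holds because $y\mapsto(\|y\|^2,y_2)$ has an invertible derivative at $x$.

To check (3.13), write
$$V(Jy,z)=(\|z\|-\|y\|)^2+2\|y\|R,\qquad R:=\|z\|-\langle Jy,z\rangle/\|y\|\ge0.$$
The first-order remainder of the first term of $G_n$ is at most $C_n[V(Jy,z)+(\|z\|-\|y\|)^2]$. That of the second term is at most $nR$, because $n\|y\|-y_1g_n(y_2/y_1)$ is convex on $\{y_1>0\}$. This proves (3.13). □

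**Theorem 3.3.** *Let $k\ge2$ be an integer and let $q>2k$. There is a $2$-uniformly smooth and $q$-uniformly convex norm on $\mathbb R^3$, of class $C^k$ away from $0$, such that*
$$\partial^Ff(\bar x)\not\subset\partial^{L\pi}f(\bar x)$$
*for some Lipschitz function $f$ and some point $\bar x$. In particular, this space is not V-proximal trustworthy.*

*Proof.* Choose $\alpha\in(k/q,1/2)$ and put $L:=2^{1/\alpha}>4$. Choose $\epsilon\in(0,\frac14]$ with $\epsilon\sum_{j\ge0}(4/L)^j\le1$.

**Step 1: a function of two variables.** For a sequence $\omega=(\omega_j)_{j\ge0}$ in $\{0,1,2,3\}$, put
$$b(\omega):=\frac\epsilon{20}\sum_jL^{-j}\omega_j\in[0,1],\qquad g_\omega(y):=-\epsilon\sum_jL^{-j}\cos\Big(2^jy-\frac{\pi\omega_j}2\Big).$$
Then $|g_\omega|\le\frac13$ and $|g_\omega''|\le1$. The function
$$F(a,y):=\min_\omega\{|a-b(\omega)|+g_\omega(y)\}-y^2$$
is locally Lipschitz, and $F(a,y)+y^2/2$ is concave in $y$. Hence
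$$F(a,y+t)+F(a,y-t)-2F(a,y)\le-t^2.\tag{3.14}$$

Let $K$ be the set of points $(b(\omega),y)$ with $|y|\le1$ such that $\omega$ attains the minimum defining $F(b(\omega),y)$. Comparing $\omega$ with the sequences that differ from it only at $j$, we find that, at such a point,
$$\cos\Big(2^jy-\frac{\pi\omega_j}2\Big)\ge\frac1{\sqrt2}-\frac3{20}>\frac12\quad\text{for all }j.$$

Take two points $(b(\omega),y)$ and $(b(\omega'),y')$ of $K$ with $\omega_i=\omega_i'$ for $i<j$. For each $i<j$, the number $2^i(y-y')$ is at distance less than $2\pi/3$ from $2\pi\mathbb Z$. Since $|y-y'|\le2<2\pi/3$, induction gives $|2^i(y-y')|<2\pi/3$ for all $i<j$. Thus $|y-y'|\le\frac{4\pi}32^{-j}$. If moreover $\omega_j\ne\omega_j'$, then $|b(\omega)-b(\omega')|\ge cL^{-j}$, because $L>4$. It follows that
$$|y-y'|\le C|a-a'|^\alpha\quad\text{for all }(a,y),(a',y')\in K.$$
By McShane's extension, there is a bounded, odd, $\alpha$-Hölder function $\Phi$ on $\mathbb R^2$ with $\Phi(\cos a,\sin a)=y$ for all $(a,y)\in K$.

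**Step 2: the norm.** Mollifying $\Phi$ at scale $cL^{-j}$ gives smooth odd functions $\Phi_j$ with
$$|\Phi_j-\Phi|\le2^{-j},\qquad|D^i\Phi_j|\le C2^{-j}L^{ij}\quad(1\le i\le k).$$
Let $\chi$ be a smooth even function that vanishes on $[-1,1]$, satisfies $\chi''>0$ elsewhere, and has bounded derivatives of every positive order. For $x=(x',x_3)\in\mathbb R^2\times\mathbb R$, put
$$\zeta_j(x):=2^j(x_3-\Phi_j(x')),\qquad H(x):=|x'|^2+\mu\sum_{j\ge0}2^{-jq}\chi(\zeta_j(x)).$$
The derivatives of $\chi\circ\zeta_j$ of order $1\le i\le k$ are $O(L^{ij})$, and $2^{-q}L^k<1$. Thus $H$ is of class $C^k$. It is even and coercive, and $H(0)=0$.

For small $\mu>0$, the inequality $(A-B)^2\ge A^2/2-B^2$ gives
$$D^2H(x)(u,u)\ge|u'|^2+\frac\mu2\sum_j2^{-j(q-2)}\chi''(\zeta_j(x))\,u_3^2.$$
Put $\rho(x):=|x_3-\Phi(x')|$. If $0<\rho<6$, choose $j$ with $2^j\rho\in[3,6)$, so that $|\zeta_j|\in[2,7]$. If $\rho\ge6$, use $j=0$. We obtain, on bounded sets,
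$$D^2H(x)(u,u)\ge|u'|^2+c\rho(x)^{q-2}u_3^2.\tag{3.15}$$

Let $|u|\le1$, let $C_0$ be a Hölder constant of $\Phi$, and use
$$\Delta_uH(x)=\frac12\int_{-1}^1(1-|t|)\,D^2H(x+tu)(u,u)\,dt.$$
If $C_0|u'|^\alpha\ge|u_3|/8$, then $|u'|^2\ge c|u|^q$, since $q>2/\alpha$. Otherwise, $\rho(x+tu)\ge|u_3|/8$ for all $t$ in one of the intervals $\pm[\frac14,\frac12]$. In both cases, (3.15) gives $\Delta_uH(x)\ge c|u|^q$.

By Lemma 2.1, the gauge of $\{H\le1\}$ is a $2$-uniformly smooth and $q$-uniformly convex norm. It is $C^k$ away from $0$ by the implicit function theorem.

If $(a,y)\in K$ and $x=(\cos a,\sin a,y)$, then $|\zeta_j(x)|\le1$ for all $j$. Hence $H(x)=1$ and $1\le H(x+te_3)\le1+o(t^2)$. By (2.6), $\|x+te_3\|=1+o(t^2)$. Therefore
$$V(Jx,x+te_3)+V(Jx,x-te_3)=o(t^2).\tag{3.16}$$
By homogeneity, the same holds at positive multiples of $x$.

**Step 3: the subgradients.** Use the coordinates $x=r(\cos a,\sin a,y)$ on the half-space $\{x_1>0\}$, and let $\xi(x):=(-x_2,x_1,0)=\partial x/\partial a$. The function $F(a,y)+2y^2$ attains its minimum over $\mathbb R^2$ at some $(\bar a,\bar y)$ with $\bar a\in[0,1]$ and $\bar y^2\le\frac23$. Put $\bar x:=(\cos\bar a,\sin\bar a,\bar y)$, and let $f$ be a Lipschitz function equal to $F(a,y)$ near $\bar x$.

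Since $f+2y^2$ has a local minimum at $\bar x$, the derivative $\bar x^*$ of $-2y^2$ at $\bar x$ belongs to $\partial^Ff(\bar x)$. It satisfies $\langle\bar x^*,\xi(\bar x)\rangle=0$.

Now let $x$ be near $\bar x$ and let $x^*\in\partial^\pi f(x)$. If $(a,y)\in K$, adding the inequalities (1.1) at $x\pm rte_3$ and using (3.14) and (3.16) gives $0\le-t^2+o(t^2)$, which is impossible. Hence $(a,y)\notin K$, and any minimizing sequence of digits $\omega$ for $F(a,y)$ has $b(\omega)\ne a$.

The function $|a-b(\omega)|+g_\omega(y)-y^2$ is then differentiable at $x$ and touches $f$ from above there. Its derivative must equal $x^*$, so $|\langle x^*,\xi(x)\rangle|=1$. Passing to limits, we conclude that $\bar x^*\notin\partial^{L\pi}f(\bar x)$. Thus (P) fails. □

## 4. Conclusions

Power-type convexity and smoothness do not by themselves give the fuzzy sum rule for the V-proximal subdifferential. Our results can be summarized as follows.

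- For $p$-uniformly smooth and $q$-uniformly convex spaces with an equivalent $s$-uniformly smooth norm, the rule is automatic exactly when $q\le ps$ and $q<4$ (Theorems 3.1 and 3.2).
- In that range, (P) shows that $\partial^{L\pi}f$ is the Mordukhovich subdifferential, and the trustworthiness assumption in [6, Propositions 3.2 and 3.3] is satisfied.
- Outside that range, there are spaces in which a Fréchet normal lies outside the closed convex hull of the limiting V-proximal normals.
- The rule holds in every smooth and strictly convex plane. For every $q>4$, it fails for some $q$-uniformly convex norm on $\mathbb R^3$ that is $C^2$ away from the origin (Proposition 3.1 and Theorem 3.3).

The thresholds concern classes of spaces. An individual space outside the range (1.3) may still be trustworthy, as the examples in [9] show. For finite-dimensional $p$-uniformly smooth spaces, we have proved the rule when $q\le2p$ and $q<4$, and disproved it when $q>4$. The remaining exponents in finite dimensions are not settled here.
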